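\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{The Exact Strong Functional Representation Lemma for Every Output Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $I(X;Y)$ is finite, the strong functional representation lemma writes $Y$ as a function of $X$ and an independent $Z$ with $H(Y|Z)\le I(X;Y)+\log(I(X;Y)+1)+4$ bits. This paper determines the exact worst case of the least $H(Y|Z)$ for every distribution of $Y$ on a Polish space and every finite upper bound on $I(X;Y)$. For finitely valued $Y$ and mutual information strictly between $0$ and $H(Y)$, we identify the worst channel and show that the law of its posterior is unique. As consequences, we obtain the optimal bound on $I(X;Z|Y)$ for each output alphabet size $n$, which is $\ln\ln n-\gamma+o(1)$ nats, and, for discrete $Y$, a sharp bound that depends only on $H(Y|X)$. For finitely valued $Y=(Y_1,\ldots,Y_m)$, we also find the exact region of prefix entropies $H(Y_1,\ldots,Y_k|Z)$ that a single $Z$ can guarantee under positive upper bounds on the corresponding mutual informations.
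\end{abstract}

\section{Introduction}

A \emph{functional representation} of a pair $(X,Y)$ is a random variable $Z$, independent of $X$, such that $Y=g(X,Z)$ for some function $g$. One always exists~\cite[p.~626]{EK}, and each satisfies $H(Y|Z)=I(X;Y)+I(X;Z|Y)$. The strong functional representation lemma (SFRL) of Li and El Gamal~\cite{LE} shows that if $I(X;Y)<\infty$, then $Z$ can be chosen so that
\begin{equation}
I(X;Z|Y)\le\log(I(X;Y)+1)+4\ \text{ bits}. \label{eq:sfrl}
\end{equation}

A bound of this form must cover all distributions of $Y$ at once, although in applications the distribution, or at least the alphabet, is known. For example, let $X$ and $Z$ be independent and uniform on $[0,1]$, and let $Y=\mathbf 1\{Z\le X\}$. Then $I(X;Z|Y)=1-\ln2$ nats, about $0.44$ bits, and we will see that no pair with binary $Y$ needs more. What is the corresponding bound for a general distribution of $Y$, and which $X$ is the worst?

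We answer both questions. For finitely valued $Y$ with pmf $p$, we show that one functional representation satisfies, in nats,
\begin{equation}
\alpha H(Y|Z)\le I(X;Y)+\min_q\Big\{D(p\Vert q)+\E\ln\sum_y q(y)e^{\alpha G_y}\Big\}\quad\text{for all }\alpha>0, \label{eq:intro}
\end{equation}
where the $G_y$ are i.i.d.\ zero-mean Gumbel random variables. For every $p$ and every $\alpha$, there is an $X$ for which no $Z$ independent of $X$ does better. The result extends to arbitrary distributions by quantization (Theorem~\ref{thm:main}).

We use it to find the exact worst case for each output alphabet size (Theorem~\ref{thm:alphabet}). For discrete $Y$, a symmetry between $X$ and $Z$ in the worst case leads to a sharp counterpart of~\eqref{eq:sfrl} with $H(Y|X)$ in place of $I(X;Y)$ (Theorem~\ref{thm:privacy}). Finally, for a finitely valued sequence $Y=(Y_1,\ldots,Y_m)$, we determine exactly how well one $Z$ can serve all prefixes of the sequence in the worst case (Theorem~\ref{thm:nested}).

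Bounds of the type~\eqref{eq:sfrl} originate with Harsha \emph{et al.}~\cite{HJMR} and Braverman and Garg~\cite{BG}. The constant was later reduced in~\cite{LA,Li25}, among other works. The best result in this line is due to Li~\cite{Li26}, who showed that the worst case of $\inf_Z I(X;Z|Y)$ at mutual information $I$ is $\ln I+1-\gamma+o(1)$ nats as $I\to\infty$, where $\gamma$ is Euler's constant. Our result is nonasymptotic, and it is optimal for each output distribution separately. It goes below Li's constant when the alphabet is taken into account: for an alphabet of size $n\to\infty$ and $I=\theta\ln n$ with $0<\theta<1$, the saving tends to a positive constant, which grows without bound as $\theta\to1$.

Other work uses the whole joint distribution. Hill \emph{et al.}~\cite{HALF}, Flamich \emph{et al.}~\cite{FHAL} and Li~\cite{Li26} showed that the lower bound in~\cite[Prop.~1]{LE} is within one nat of the optimum. These estimates give the order of growth in Theorems~\ref{thm:alphabet} and~\ref{thm:privacy}, and for a particular channel they can be smaller than our bound. They do not give the exact worst case. Coban, Shkel and Telatar~\cite{CST} showed that, for a given channel, even deciding whether $I(X;Z|Y)=0$ is attainable is NP-complete.

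The $Z$ in~\eqref{eq:intro} is the Poisson functional representation of~\cite{LE}. Codes for it that depend on the arrival times appear in~\cite{Li26,FHAL}. The expression of entropy as the mean of a selected Gumbel variable (Lemma~\ref{lem:gumbel}) is known in discrete choice theory and in the study of random perturbations~\cite{GS,MHJ}. The noise in Section~\ref{sec:nested} is that of McFadden's nested logit model~\cite{McF}, in the additive form due to Cardell~\cite{Car}. The main step here is to use such noise twice, once as $Z$ and once as $X$, so that the upper and lower bounds become the same expected maximum.

Section~\ref{sec:main} states the main theorem and proves~\eqref{eq:intro} and its tightness. The proof of the theorem is completed in Appendix~\ref{app:main}. Sections~\ref{sec:alphabet}, \ref{sec:privacy} and~\ref{sec:nested} treat finite alphabets, perfect privacy and successive simulation. Section~\ref{sec:prop} gives the equality case and some properties of the bound.

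\subsection*{Notation}

Information is measured in nats unless bits are indicated, and $\log$ has base 2. We write $Y^k=(Y_1,\ldots,Y_k)$ and $[n]=\{1,\ldots,n\}$. Random variables take values in Polish spaces, and a distribution that is not discrete has infinite entropy. Let
\[
H^*(X\to Y)=\inf_{Z\indep X}H(Y|Z),\qquad \Psi(X\to Y)=H^*(X\to Y)-I(X;Y),
\]
the latter when $I(X;Y)<\infty$. Restricting the infimum to functional representations does not change it~\cite[Prop.~3]{LE}, so $\Psi$ is the excess functional information of~\cite{LE}.

A \emph{Gumbel} variable is $G=-\ln V-\gamma$ with $V\sim\mathrm{Exp}(1)$. It has mean zero, and
\[
\Lambda(s):=\ln\E e^{sG}=\ln\Gamma(1-s)-\gamma s\quad\text{for }s<1,
\]
while $\Lambda(s)=\infty$ for $s\ge1$. A \emph{Gumbel vector} has i.i.d.\ Gumbel entries. We use three standard facts.

First, if $(G_y)$ is a Gumbel vector and $0<\sum_ye^{v_y}<\infty$, then $\max_y(v_y+G_y)-\ln\sum_ye^{v_y}$ is Gumbel. It is independent of the maximizer, whose pmf is proportional to $e^{v_y}$. We call this the \emph{Gumbel-max property}.

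Second, let $N=(N_y)$ have i.i.d.\ integrable entries, and let $Y$ be a random index with $N_Y$ integrable. The Donsker--Varadhan inequality gives (cf.~\cite{RZ})
\begin{equation}
s\,\E N_Y\le I(N;Y)+\ln\E e^{sN_1}. \label{eq:dv}
\end{equation}

Third, for i.i.d.\ integrable $N_1,N_2,\ldots$,
\begin{equation}
\lim_{n\to\infty}\E\ln\Big(\frac1n\sum_{i=1}^ne^{N_i}\Big)=\ln\E e^{N_1}\in(-\infty,\infty]. \label{eq:lln}
\end{equation}
The upper bound here is Jensen's inequality. The lower bound follows from the strong law and Fatou's lemma, applied to the nonnegative variables $\ln(n^{-1}\sum_ie^{N_i})-n^{-1}\sum_iN_i$.

\section{Strong Functional Representation Lemma for a Given Output Distribution}\label{sec:main}

For a pmf $p$ with finite support $\mathcal Y$ and for $\alpha>0$, let
\begin{equation}
C_p(\alpha)=\min_q\Big\{D(p\Vert q)+\E\ln\sum_{y\in\mathcal Y}q(y)e^{\alpha G_y}\Big\}, \label{eq:C}
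\end{equation}
where $q$ ranges over the positive pmfs on $\mathcal Y$. If $Y\sim P$ does not have finite support, let $C_P(\alpha)$ be the supremum of $C_p(\alpha)$ over the pmfs $p$ of all finitely valued measurable functions of $Y$. In both cases, put
\[
\Phi_P(t)=\inf_{\alpha>0}\frac{t+C_P(\alpha)}{\alpha}.
\]

\begin{thm}[Exact SFRL for a given output distribution]\label{thm:main}
Every pair $(X,Y)$ with $Y\sim P$ and $I(X;Y)<\infty$ has a functional representation $Z$ with $H(Y|Z)\le\Phi_P(I(X;Y))$, that is,
\[
I(X;Z|Y)\le\Phi_P(I(X;Y))-I(X;Y).
\]
Moreover, for every distribution $P$ on a Polish space and every $0\le t<\infty$,
\begin{equation}
\sup\{H^*(X\to Y):\ Y\sim P,\ I(X;Y)\le t\}=\Phi_P(t). \label{eq:exact}
\end{equation}
\end{thm}

By~\eqref{eq:exact}, $\Phi_P$ is at most every valid nondecreasing bound on $H^*$ in terms of $I(X;Y)$, including those of~\cite{LE,Li26}. For finite alphabets, the support reduction in~\cite[App.~A]{LE} preserves $H(Y|Z)$, so we may also require $|\mathcal Z|\le|\mathcal X|(|\mathcal Y|-1)+2$.

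To describe the worst case, fix $p$ with finite support $\mathcal Y$, and let $G,G'$ be independent Gumbel vectors. Applying the Gumbel-max property to $G'$, or instead to $G$, gives for all $u\in\mathbb R^{\mathcal Y}$
\begin{equation}
\E\ln\sum_ye^{u_y+\alpha G_y}=\E\max_y\,(u_y+\alpha G_y+G'_y)=\alpha\,\E\ln\sum_ye^{(u_y+G'_y)/\alpha}. \label{eq:swap}
\end{equation}
Let $f_\alpha(u)$ be this common value minus $\sum_yp(y)u_y$. The function $f_\alpha$ is unchanged when a constant is added to all entries of $u$. By the first expression in~\eqref{eq:swap}, it is differentiable, and strictly convex modulo such constants. By the second,
\begin{equation}
f_\alpha(u)\ge\max_yu_y-\sum_yp(y)u_y\ge\big(\min_yp(y)\big)\big(\max_yu_y-\min_yu_y\big). \label{eq:coercive}
\end{equation}
Hence it has a minimizer, unique up to a constant. Substituting $q(y)\propto e^{u_y}$ in~\eqref{eq:C} shows that
\begin{equation}
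\min_uf_\alpha(u)=H(p)+C_p(\alpha). \label{eq:minf}
\end{equation}

\begin{defn}[Gumbel pair]\label{def:pair}
Let $u$ minimize $f_\alpha$, let $X$ and $Z$ be independent Gumbel vectors indexed by $\mathcal Y$, and set
\[
Y=\argmax_y\,(u_y+\alpha X_y+Z_y).
\]
We call $(X,Y)$ the \emph{Gumbel pair} with parameters $(p,\alpha)$.
\end{defn}

Its channel is $p_{Y|X}(y|x)\propto e^{u_y+\alpha x_y}$. Since $\partial f_\alpha/\partial u_y=\P\{Y=y\}-p(y)$ vanishes at the minimizer, its output has pmf $p$.

\begin{example}
Let $p$ be uniform on $\{0,1\}$ and $\alpha=1$. Then we can take $u=0$, and $p_{Y|X}(1|X)$ and $p_{Y|Z}(1|Z)$ are both uniform on $[0,1]$. Thus $H(Y|X)=H(Y|Z)=1/2$ and $I(X;Z|Y)=1-\ln2$. This is the example in the introduction.
\end{example}

Both directions of the proof rest on the following lemma.

\begin{lem}\label{lem:gumbel}
Let $G$ be a Gumbel vector independent of $W$, and let $Y$ be a finitely valued index, arbitrarily dependent on $(G,W)$. Then $\E G_Y\le H(Y|W)$. Equality holds if $Y=\argmax_y(v_y(W)+G_y)$ for some functions $v_y$.
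\end{lem}

\begin{IEEEproof}
Given $W=w$, the vector $G$ is still a Gumbel vector, so
\[
\E\big[G_Y+\ln p_{Y|W}(Y|w)\,\big|\,W=w\big]\le\E\max_y\big(G_y+\ln p_{Y|W}(y|w)\big)=0.
\]
In the stated case, $\ln p_{Y|W}(y|w)$ equals $v_y(w)$ up to a term not depending on $y$. Hence $Y$ attains the maximum.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, main step]
We show that for $p$ with finite support, \eqref{eq:intro} holds and
\begin{equation}
\max_{(X,Y):\,Y\sim p}\big\{\alpha H^*(X\to Y)-I(X;Y)\big\}=C_p(\alpha), \label{eq:finite}
\end{equation}
with the maximum attained by the Gumbel pair.

For the upper bound, take any $(X,Y)$ with $Y\sim p$. Let $Z$ be a Gumbel vector independent of $X$, and realize $Y$ as
\begin{equation}
Y=\argmax_y\big(\ln p_{Y|X}(y|X)+Z_y\big). \label{eq:pfr}
\end{equation}
This is the discrete form of the Poisson functional representation, and it does not depend on $\alpha$. Lemma~\ref{lem:gumbel} gives $\E Z_Y=H(Y|X)$. Let $u$ minimize $f_\alpha$, and bound $H(Y|Z)$ by the cross entropy with the pmf proportional to $e^{(u_y+Z_y)/\alpha}$. Using~\eqref{eq:swap} and~\eqref{eq:minf},
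\begin{align}
\alpha H(Y|Z)&\le\alpha\,\E\ln\sum_ye^{(u_y+Z_y)/\alpha}-\E u_Y-\E Z_Y \label{eq:cross}\\
&=f_\alpha(u)-H(Y|X)=I(X;Y)+C_p(\alpha).\nonumber
\end{align}

For the lower bound, take $(X,Y,Z)$ as in Definition~\ref{def:pair}, and let $Z'$ be any random variable independent of $X$. Lemma~\ref{lem:gumbel} gives $H(Y|Z')\ge\E X_Y$ and $H(Y|X)=\E Z_Y$. Therefore
\[
\alpha H(Y|Z')+H(Y|X)\ge\E[u_Y+\alpha X_Y+Z_Y]-\E u_Y=f_\alpha(u)=H(p)+C_p(\alpha).
\]
This proves~\eqref{eq:finite}. Appendix~\ref{app:main} passes to general $P$ and derives~\eqref{eq:exact}.
\end{IEEEproof}

\section{One-shot Channel Simulation over Finite Alphabets}\label{sec:alphabet}

In one-shot channel simulation, an encoder that sees $X$ sends a prefix-free message, from which a decoder produces $Y$ with the help of unlimited common randomness. The least expected length is within one bit of $H^*(X\to Y)$~\cite{LE,FHAL}. We now find the exact worst case of $H^*$ when only the size of the output alphabet is known. Let
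\[
c_n(\alpha)=\E\ln\Big(\frac1n\sum_{y=1}^ne^{\alpha G_y}\Big),\qquad
\Phi_n(t)=\inf_{\alpha>0}\frac{t+c_n(\alpha)}\alpha .
\]
For $0<\theta<1$, let
\[
J(\theta)=\min_{s\in\mathbb R}\Big\{\ln\int_0^1e^{sv}dv-s\theta\Big\}.
\]
This is the largest differential entropy of a density on $[0,1]$ with mean $\theta$.

\begin{thm}\label{thm:alphabet}
Let $n\ge2$, and consider all pairs in which $Y$ takes at most $n$ values.
\begin{enumerate}
\item For $t\ge0$, the supremum of $H^*(X\to Y)$ subject to $I(X;Y)\le t$ is $\Phi_n(t)$.
\item The maximum of $\Psi(X\to Y)$ is $c_n(1)$. We have $c_2(1)=1-\ln2$, and $c_n(1)=\ln\ln n-\gamma+o(1)$ as $n\to\infty$.
\item For fixed $0<\theta<1$, as $n\to\infty$,
\[
\Phi_n(\theta\ln n)=\theta\ln n+\ln\ln n+J(\theta)-\gamma+o(1).
\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Taking $q=p$ in~\eqref{eq:C} gives $C_p(\alpha)\le\E\ln\sum_yp(y)e^{\alpha G_y}$. The right side is concave and symmetric in the pmf $p$ on $[n]$, so it is at most $c_n(\alpha)$. For uniform $p$, the function $f_\alpha$ is symmetric and convex. It is thus minimized at $u=0$, and $C_p(\alpha)=c_n(\alpha)$.

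The first claim now follows from Theorem~\ref{thm:main}, and the maximum of $\Psi$ follows from~\eqref{eq:finite} with $\alpha=1$. With $V_1,V_2$ i.i.d.\ $\mathrm{Exp}(1)$,
\[
c_2(1)=\E\ln\frac{V_1+V_2}{2V_1V_2}-\gamma=(1-\gamma)+2\gamma-\ln2-\gamma=1-\ln 2.
\]
The two expansions are proved in Appendix~\ref{app:asym}.
\end{IEEEproof}

At $I=\theta\ln n$, the expansion in the third claim is smaller than the alphabet-free worst case $I+\ln I+1-\gamma+o(1)$ of~\cite{Li26} by $1+\ln\theta-J(\theta)$. The choice $s=-1/\theta$ shows that this difference is positive. It equals $1-\ln2$ at $\theta=1/2$. Since $J(\theta)=J(1-\theta)$, it tends to infinity as $\theta\to1$.

The Gumbel pair has a continuous input. By sampling its inputs, we also obtain the asymptotically optimal bound in terms of the input alphabet.

\begin{prop}\label{prop:input}
As $M\to\infty$, the supremum of $\Psi(X\to Y)$ over pairs in which $X$ takes at most $M$ values is $\ln\ln M-\gamma+o(1)$.
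\end{prop}

Appendix~\ref{app:input} contains the proof. We do not have an exact formula for general finite $M$.

\section{Perfect Privacy}\label{sec:privacy}

Suppose that an agent who sees $(X,Y)$ wants to release a variable $Z$ that is independent of the private data $X$ and makes $I(Y;Z)$ large~\cite{ZOS}. For a functional representation with $H(Y|X)<\infty$, expanding $I(X,Y;Z)$ in two ways gives
\begin{equation}
I(Y;Z)+I(X;Z|Y)=H(Y|X). \label{eq:split}
\end{equation}
The guarantee on $I(Y;Z)$ obtained from~\eqref{eq:sfrl} becomes empty when $I(X;Y)$ grows and $H(Y|X)$ stays fixed. The next bound does not involve $I(X;Y)$. Let
\[
\Lambda^*(h)=\sup_{0\le s<1}\{sh-\Lambda(s)\},
\]
which is positive for every $h>0$.

\begin{thm}\label{thm:privacy}
Let $Y$ be discrete and $H(Y|X)=h<\infty$, with $I(X;Y)$ possibly infinite. There is a functional representation with $I(Y;Z)\ge\Lambda^*(h)$, and hence
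\[
I(X;Z|Y)\le h-\Lambda^*(h)\le\ln(h+1)+1-\gamma .
\]
For every $h>0$, there is a sequence of pairs with finitely valued outputs along which $H(Y|X)\to h$ and $\sup_{Z\indep X}I(Y;Z)\to\Lambda^*(h)$.
\end{thm}

\begin{IEEEproof}
Use~\eqref{eq:pfr}, which is also valid on a countable alphabet. The maximum there is a Gumbel variable, so $Z_Y$ is integrable and $\E Z_Y=h$. By~\eqref{eq:dv}, $I(Y;Z)\ge sh-\Lambda(s)$ for $0\le s<1$. Together with~\eqref{eq:split}, this gives the bound $h-\Lambda^*(h)$. For $s=h/(h+1)$, the inequality $\Gamma(1-s)\le1/(1-s)$ gives
\[
(1-s)h+\Lambda(s)\le(1-\gamma)s+\ln(h+1).
\]

For sharpness, choose $s\in(0,1)$ with $\Lambda'(s)=h$. Take the Gumbel pair with uniform $p$ on $[n]$ and $\alpha=1/s$, so that $Y=\argmax_y(X_y+sZ_y)$. By Lemma~\ref{lem:gumbel}, $H(Y|Z)=\E X_Y\le H(Y|Z')$ for every $Z'\indep X$, so $Z$ is the best release. Given $Z$, the pmf of $Y$ is proportional to $e^{sZ_y}$. Using the lemma again,
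\[
H(Y|X)=\E Z_Y=c_n'(s),\qquad I(Y;Z)=sc_n'(s)-c_n(s).
\]
By~\eqref{eq:lln}, the convex functions $c_n$ converge on $(0,1)$ to the differentiable function $\Lambda$, so their derivatives converge too. The two quantities therefore tend to $h$ and to $sh-\Lambda(s)=\Lambda^*(h)$.
\end{IEEEproof}

\section{Successive Channel Simulation}\label{sec:nested}

Now let $Y=(Y_1,\ldots,Y_m)$ have a pmf $p$ with finite support $\mathcal Y$. The encoder sends $m$ prefix-free messages, and the decoder must produce $Y_k$ from the first $k$ of them and the common randomness $Z$. The expected total length of these $k$ messages is at least $H(Y^k|Z)$, and successive Huffman coding comes within $k$ bits of this. Applying the conditional SFRL of~\cite{LE} at each stage costs a separate logarithmic term each time. We determine the exact worst-case region of the entropies $H(Y^k|Z)$.

For $\sigma>\sigma'\ge0$, there is an integrable zero-mean variable $N$ such that, for an independent Gumbel $G$, the sum $N+\sigma'G$ is distributed as $\sigma G$~\cite{Car}. This is clear for $\sigma'=0$. Otherwise let $\rho=\sigma'/\sigma$, and let $S$ be positive stable with $\E e^{-xS}=e^{-x^\rho}$. For independent $V\sim\mathrm{Exp}(1)$ we have $(V/S)^\rho\sim\mathrm{Exp}(1)$, so $N=\sigma'\ln S-(\sigma-\sigma')\gamma$ works.

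For $a,b\in(0,\infty)^m$, put $\sigma_k=\sum_{j\ge k}a_j$ and $\tau_k=\sum_{j\ge k}b_j$, with $\sigma_{m+1}=\tau_{m+1}=0$. To each prefix $y^k$, attach an independent variable $N_k(y^k)$ of the above kind with parameters $(\sigma_k,\sigma_{k+1})$, and let
\[
\xi_y=\sum_{k=1}^mN_k(y^k).
\]
Construct $\eta=(\eta_y)$ in the same way from $(\tau_k)$, independently. Define
\begin{equation}
C_p(a,b)=\min_{u\in\mathbb R^{\mathcal Y}}\Big\{\E\max_y(u_y+\xi_y+\eta_y)-\sum_yp(y)u_y\Big\}-\sum_kb_kH(Y^k). \label{eq:Cab}
\end{equation}

We say that $h\in\mathbb R^m$ is \emph{guaranteed} at $(p,t)$ if the following holds. For every pair with $Y\sim p$ and $I(X;Y^k)\le t_k$ for all $k$, and every $\epsilon>0$, some functional representation has $H(Y^k|Z)\le h_k+\epsilon$ for all $k$.

\begin{thm}\label{thm:nested}
Let $p$ have finite support and let $t\in(0,\infty)^m$. A vector $h$ is guaranteed at $(p,t)$ if and only if
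\begin{equation}
\sum_ka_kh_k\ge\inf_{b\in(0,\infty)^m}\Big\{\sum_kb_kt_k+C_p(a,b)\Big\}\quad\text{for all }a\in(0,\infty)^m. \label{eq:region}
\end{equation}
It is guaranteed at $(p,t)$ for every $p$ with finite support if and only if~\eqref{eq:region} holds with $C_p(a,b)$ replaced by
\begin{equation}
\sup_pC_p(a,b)=
\begin{cases}
\displaystyle\sum_{k=1}^m\tau_k\ln\frac{\Gamma(1-\sigma_k/\tau_k)}{\Gamma(1-\sigma_{k+1}/\tau_k)}-\gamma\sigma_1&\text{if }\sigma_k<\tau_k\text{ for all }k,\\[2mm]
\infty&\text{otherwise.}
\end{cases} \label{eq:gamma}
\end{equation}
\end{thm}

\begin{IEEEproof}
Write $H_a(Y|W)=\sum_ka_kH(Y^k|W)=\sum_k\sigma_kH(Y_k|Y^{k-1},W)$. Let $H_a^*(X\to Y)$ be the infimum of $H_a(Y|Z)$ over functional representations.

\emph{A nested form of Lemma~\ref{lem:gumbel}.} For a pmf $r$ on $\mathcal Y$, let $v^{a,r}_y=\sum_k\sigma_k\ln r(y_k|y^{k-1})$, with value $-\infty$ off the support of $r$. Fix a prefix $y^{k-1}$ of positive probability. We claim that
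\[
\max_{y_k,\ldots,y_m}\ \sum_{j\ge k}\big(\sigma_j\ln r(y_j|y^{j-1})+N_j(y^j)\big)
\]
is distributed as $\sigma_kG$ and is independent of the maximizer, which has pmf $r(\cdot|y^{k-1})$.

For $k=m$, this is the Gumbel-max property. Suppose it holds for $k+1$. For each $y_k$, add $N_k(y^k)$ to the maximum over the continuations of $y^k$. The resulting variables are i.i.d.\ copies of $\sigma_kG$, independent of the maximizing continuations. The Gumbel-max property then gives the claim for $k$.

In particular, $\E\max_y(v_y^{a,r}+\xi_y)=0$ and the maximizer has pmf $r$. The proof of Lemma~\ref{lem:gumbel} now gives
\begin{equation}
\E\xi_Y\le H_a(Y|W)\quad\text{whenever }W\indep\xi. \label{eq:nestedlemma}
\end{equation}
Equality holds if $Y=\argmax_y(v^{a,r}_y+\xi_y)$ for a pmf $r$ determined by $W$. The same holds for $\eta$ and $b$.

\emph{Weighted sums.} We show that
\begin{equation}
\max_{(X,Y):\,Y\sim p}\Big\{H_a^*(X\to Y)-\sum_kb_kI(X;Y^k)\Big\}=C_p(a,b). \label{eq:weighted}
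\end{equation}
A minimizer $u$ in~\eqref{eq:Cab} exists by the estimate~\eqref{eq:coercive}. Given any pair, take $Z=\eta$ independent of $X$, and realize $Y$ as $\argmax_y(v_y^{b,r}+\eta_y)$ with $r=p_{Y|X}(\cdot|X)$. Then $\E Z_Y=H_b(Y|X)$.

For fixed $z$, let $r'=p_{Y|Z}(\cdot|z)$ and $Y'=\argmax_y(v^{a,r'}_y+\xi_y)$, so that $Y'\sim r'$. By the equality case of~\eqref{eq:nestedlemma},
\[
H_a(Y|Z=z)+\E[u_Y+z_Y\,|\,Z=z]=\E[\xi_{Y'}+u_{Y'}+z_{Y'}]\le\E\max_y(u_y+\xi_y+z_y).
\]
Averaging over $z$ gives $H_a(Y|Z)+H_b(Y|X)\le C_p(a,b)+H_b(Y)$, which is the upper bound in~\eqref{eq:weighted}.

Conversely, let $X=(N_1,\ldots,N_m)$ consist of all the variables that define $\xi$, and let $Y=\argmax_y(u_y+\xi_y+\eta_y)$. Ties have probability zero. Hence the objective in~\eqref{eq:Cab} is differentiable, and its stationarity says that $Y\sim p$. For every $Z\indep X$, two applications of~\eqref{eq:nestedlemma} give
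\begin{equation}
H_a(Y|Z)+H_b(Y|X)\ge\E\xi_Y+H_b(Y|X)\ge\E\xi_Y+\E\eta_Y=C_p(a,b)+H_b(Y). \label{eq:nestedconv}
\end{equation}
This proves~\eqref{eq:weighted}.

\emph{The region.} Let $S_{a,p}(t)$ be the supremum of $H_a^*(X\to Y)$ over pairs with $Y\sim p$ and $I(X;Y^k)\le t_k$ for all $k$. It is finite and nondecreasing.

It is also concave. Given $(X_0,Y)$ and $(X_1,Y)$, let $Q\in\{0,1\}$ be independent of $(X_0,X_1,Y)$, and set $X=(Q,X_Q)$. Each $I(X;Y^k)$ is the corresponding average of $I(X_0;Y^k)$ and $I(X_1;Y^k)$. Conditioned on $Q=q$, a functional representation $Z$ of $(X,Y)$ is one of $(X_q,Y)$, and $H_a(Y|Z)\ge H_a(Y|Z,Q)$.

By~\eqref{eq:weighted}, $S_{a,p}(t)$ is at most the infimum in~\eqref{eq:region}. For the reverse inequality, let $\lambda\in[0,\infty)^m$ be a supergradient of $S_{a,p}$ at the interior point $t$, and put $b_k=\lambda_k+\epsilon$. Then~\eqref{eq:weighted} gives $C_p(a,b)\le S_{a,p}(t)-\sum_k\lambda_kt_k$. Letting $\epsilon\to0$ shows that the infimum equals $S_{a,p}(t)$.

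For a fixed pair, the vectors $(H(Y^k|Z))_k$ attained by functional representations form a bounded set, which is convex by time sharing. By separation, $h$ lies in the closure of the sum of this set and $[0,\infty)^m$ exactly when $\sum_ka_kh_k\ge H_a^*(X\to Y)$ for all nonnegative $a$. By boundedness, it suffices to check positive $a$. Taking the supremum over pairs gives~\eqref{eq:region}.

\emph{All output distributions.} Appending independent components to the $Y_k$ leaves the mutual informations unchanged and cannot decrease $H_a^*$. So the product of two pmfs has a function $S_{a,\cdot}$ at least as large as that of either factor. It follows that $\sup_pS_{a,p}$ is concave. It is finite by repeated use of the conditional SFRL~\cite{LE}. The preceding argument therefore applies to it, and only~\eqref{eq:gamma} remains.

For the pair in~\eqref{eq:nestedconv}, the arrays $N_j$ are independent, so $I(X;Y^k)\ge\sum_{j\le k}I(N_j;Y^j)$. Let $\bar N_j$ denote a single entry of $N_j$. By~\eqref{eq:nestedconv} and~\eqref{eq:dv},
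\begin{align*}
C_p(a,b)&\le\E\xi_Y-\sum_kb_kI(X;Y^k)\\
&\le\sum_j\big(\E N_j(Y^j)-\tau_jI(N_j;Y^j)\big)\le\sum_j\tau_j\ln\E e^{\bar N_j/\tau_j}.
\end{align*}

For the other direction, take $\mathcal Y=[n]^m$ and $X=(N_1,\ldots,N_m)$. Given $X$ and $Y^{k-1}=y^{k-1}$, draw $Y_k$ with pmf proportional to $e^{N_k(y^k)/\tau_k}$. Then $Y$ is uniform, and $Y^{k-1}$ is independent of $N_k$. By~\eqref{eq:weighted} and~\eqref{eq:nestedlemma}, this uniform $p$ satisfies
\[
C_p(a,b)\ge\sum_k\big(\E N_k(Y^k)-\tau_kI(X;Y_k|Y^{k-1})\big)
=\sum_k\tau_k\,\E\ln\Big(\frac1n\sum_{i=1}^ne^{\bar N_{k,i}/\tau_k}\Big),
\]
where the $\bar N_{k,i}$ are i.i.d.\ copies of $\bar N_k$. By~\eqref{eq:lln}, the two bounds agree as $n\to\infty$.

Finally, $\ln\E e^{s\bar N_k}=\Lambda(s\sigma_k)-\Lambda(s\sigma_{k+1})$ for $0<s\le1/\sigma_k$. This is infinite at $s=1/\sigma_k$, and hence for all larger $s$. Substituting $s=1/\tau_k$ gives~\eqref{eq:gamma}.
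\end{IEEEproof}

\section{Equality Case and Properties of $\Phi_P$}\label{sec:prop}

On a finite alphabet, the Gumbel pairs cover the whole nontrivial range of mutual information, and every worst case has the posterior law of one of them.

\begin{prop}\label{prop:unique}
Let $p$ have finite support and let $0<t<H(p)$. There is exactly one $\alpha$ for which the Gumbel pair has $I(X;Y)=t$, and this pair attains the supremum in~\eqref{eq:exact}. In any pair that attains the supremum, the random vector $p_{Y|X}(\cdot|X)$ has the same distribution as in this Gumbel pair.
\end{prop}

\begin{IEEEproof}
Normalize the minimizer of $f_\alpha$ by $\max_yu_y=0$. It is unique, and by~\eqref{eq:coercive} it is locally bounded in $\alpha$. Hence it is continuous in $\alpha$, and so is the mutual information $I_\alpha$ of the Gumbel pair.

A constant $X$ in~\eqref{eq:finite} shows that $C_p(\alpha)\ge0$. Thus $I_\alpha\le\alpha H(p)\to0$ as $\alpha\to0$. For $y\ne y'$, the density of $X_y-X_{y'}$ is at most $1/4$, so
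\[
\P\big\{|u_y-u_{y'}+\alpha(X_y-X_{y'})|\le\sqrt\alpha\big\}\le\frac1{2\sqrt\alpha}.
\]
Hence $\max_yp_{Y|X}(y|X)\to1$ in probability as $\alpha\to\infty$, and $I_\alpha\to H(p)$. Some $\alpha$ therefore has $I_\alpha=t$. By~\eqref{eq:finite} and Theorem~\ref{thm:main}, its Gumbel pair has $H^*=(t+C_p(\alpha))/\alpha=\Phi_p(t)$.

Take any pair that attains the supremum, with the representation~\eqref{eq:pfr}. Equality must hold in~\eqref{eq:cross} for this $\alpha$. So $p_{Y|Z}(y|z)\propto e^{(u_y+z_y)/\alpha}$ for almost every $z$, as in the Gumbel pair. Fix $y_0\in\mathcal Y$. By~\eqref{eq:pfr}, for almost every $z$,
\[
p_{Y|Z}(y_0|z)=\P\big\{p_{Y|X}(y|X)\le e^{z_{y_0}-z_y}\,p_{Y|X}(y_0|X)\ \text{for all }y\ne y_0\big\}.
\]
The right side is the joint distribution function of the ratios $p_{Y|X}(y|X)/p_{Y|X}(y_0|X)$, restricted to the event that the denominator is positive. It agrees with that of the Gumbel pair almost everywhere, hence everywhere by right continuity. So the event has probability one and the posteriors have the same law.

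In a Gumbel pair, the logarithm of each ratio has variance $\alpha^2\pi^2/3$. This law therefore determines $\alpha$.
\end{IEEEproof}

\begin{prop}\label{prop:properties}
The bound has the following properties.
\begin{enumerate}
\item Data processing. If $P'$ is the law of a measurable function of $Y\sim P$, then $C_{P'}\le C_P$ and $\Phi_{P'}\le\Phi_P$.
\item Symmetry. If $p$ has finite support, then $H(p)+C_p(\alpha)=\alpha\big(H(p)+C_p(1/\alpha)\big)$.
\item Effect of atoms. For $t>0$,
\[
\Phi_P(t)\le\min_{0<\alpha<1}\frac{t+\Lambda(\alpha)}\alpha,
\]
and the inequality is strict if and only if $P$ has an atom.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
\begin{enumerate}
\item \emph{Data processing.} Let $Y'$ be a function of $Y$. Extend any pair $(X,Y')$ so that $X-Y'-Y$ is a Markov chain. Then $I(X;Y)=I(X;Y')$ and $H^*(X\to Y)\ge H^*(X\to Y')$. Now use~\eqref{eq:general} in Appendix~\ref{app:main}.
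\item \emph{Symmetry.} Exchanging $G$ and $G'$ in~\eqref{eq:swap} gives $f_\alpha(u)=\alpha f_{1/\alpha}(u/\alpha)$. Apply~\eqref{eq:minf}.
\item \emph{Effect of atoms.} The minimum is attained because the ratio diverges at both endpoints. The choice $q=p$ and Jensen's inequality give $C_P\le\Lambda$. A distribution without atoms can be quantized to the uniform pmf on $[n]$ for each $n$, so~\eqref{eq:lln} gives $C_P=\Lambda$ on $(0,\infty)$.

Suppose instead that $P$ has an atom of mass $w$. By the first property, it suffices to consider quantizers that isolate this atom. Take $q=p$ and apply Jensen's inequality to all the other Gumbel variables. For $0<\alpha<1$, this gives
\[
C_P(\alpha)\le\E\ln\big(we^{\alpha G}+(1-w)e^{\Lambda(\alpha)}\big)<\Lambda(\alpha).
\]
\end{enumerate}
\end{IEEEproof}

By the last property, whenever $Y$ has an atom and $0<I(X;Y)<\infty$, Theorem~\ref{thm:main} is strictly stronger than every valid nondecreasing bound in terms of $I(X;Y)$ alone.

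\appendices

\section{Completion of the Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Upper bound.} Let $r(x,\cdot)$ be the density of $\P_{Y|X}(\cdot|x)$ with respect to $P$. It exists for almost every $x$ because $I(X;Y)<\infty$. Let $Z=\{(\tilde Y_i,T_i)\}$, where the $T_i$ are the arrival times of a rate-one Poisson process and the marks $\tilde Y_i$ are i.i.d.\ with law $P$. Put
\[
K=\argmin_i\frac{T_i}{r(X,\tilde Y_i)}.
\]
By~\cite[App.~A]{LE}, $(X,\tilde Y_K)$ is distributed as $(X,Y)$, and the minimum value is $\mathrm{Exp}(1)$ and independent of this pair. We set $Y=\tilde Y_K$.

The case of finite support was proved in Section~\ref{sec:main}. Otherwise, take refining finite partitions $\pi_1,\pi_2,\ldots$ that generate the Borel sets, ignoring cells of probability zero. For $y$ in a cell $c$ of $\pi_j$, let $r_j(x,y)=\P_{Y|X}(c|x)/P(c)$. Define $K_j$ like $K$, with $r_j$ in place of $r$.

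Let $T(c)$ be the first arrival time with mark in $c$. The variables $-\ln(P(c)T(c))-\gamma$ form a Gumbel vector, and the cell containing $\tilde Y_{K_j}$ is the output of~\eqref{eq:pfr} for the quantized channel. This cell and $Z$ determine $K_j$. Quantization does not increase mutual information, so~\eqref{eq:cross} gives
\begin{equation}
\alpha H(K_j|Z)\le I(X;Y)+C_P(\alpha)\quad\text{for all }\alpha>0. \label{eq:Kj}
\end{equation}

We next show that $\P\{K_j\ne K\}\to0$. Condition on $X=x$ and fix $\beta,B>0$. If $T_{K_j}>B$, then either $\min_iT_i/r_j(x,\tilde Y_i)>\beta$, or some point satisfies $B<T_i\le\beta r_j(x,\tilde Y_i)$. Hence, by Jensen's inequality,
\[
\P\{T_{K_j}>B\,|\,X=x\}\le e^{-\beta}+\int(\beta r_j(x,y)-B)^+dP(y)\le e^{-\beta}+\int(\beta r(x,y)-B)^+dP(y).
\]
By martingale convergence, $r_j(x,\tilde Y_i)\to r(x,\tilde Y_i)$ almost surely for all $i$. The minimizer $K$ is almost surely unique. So, for large $j$, each of the finitely many $i\ne K$ with $T_i\le B$ has a larger score $T_i/r_j(x,\tilde Y_i)$ than $K$ has.

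Thus $\limsup_j\P\{K_j\ne K\,|\,X=x\}$ is at most the right side of the last display. Let $B\to\infty$, then let $\beta\to\infty$, and integrate over $x$.

It follows that, along a subsequence, $\P\{K_j=i|Z\}\to\P\{K=i|Z\}$ almost surely for every $i$. Fatou's lemma along this subsequence and~\eqref{eq:Kj} give
\[
\alpha H(Y|Z)\le\alpha H(K|Z)\le I(X;Y)+C_P(\alpha)\quad\text{for all }\alpha>0.
\]
This is the first assertion of the theorem.

\emph{Optimality.} Let $Y'$ be a finitely valued function of $Y\sim P$, with pmf $p$. Choose $X$ so that $(X,Y')$ is the Gumbel pair and $X-Y'-Y$ is a Markov chain. Then $I(X;Y)=I(X;Y')$, and $H(Y|Z)\ge H(Y'|Z)$ for every $Z$. Together with~\eqref{eq:finite} and the upper bound, this gives
\begin{equation}
\sup\big\{\alpha H^*(X\to Y)-I(X;Y):\ Y\sim P,\ I(X;Y)<\infty\big\}=C_P(\alpha). \label{eq:general}
\end{equation}

Let $S(t)$ be the left side of~\eqref{eq:exact}. Taking $q=p$ in~\eqref{eq:C} gives $C_P\le\Lambda$, so $0\le S(t)\le\Phi_P(t)<\infty$. Since $\Lambda(\alpha)=o(\alpha)$ as $\alpha\to0$, both sides of~\eqref{eq:exact} vanish at $t=0$.

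The function $S$ is nondecreasing. To see that it is concave, take pairs $(X_0,Y)$ and $(X_1,Y)$ and an independent $Q\in\{0,1\}$, and let $X=(Q,X_Q)$. Then $I(X;Y)$ is the average of the two mutual informations. Any $Z\indep X$ is independent of $X_q$ given $Q=q$, so
\[
H(Y|Z)\ge H(Y|Z,Q)\ge\sum_q\P\{Q=q\}H^*(X_q\to Y).
\]

For $t>0$, let $\lambda\ge0$ be a supergradient of $S$ at $t$, and take $\alpha=1/(\lambda+\epsilon)$. By~\eqref{eq:general},
\[
\frac{C_P(\alpha)}\alpha\le\sup_{t'\ge0}\{S(t')-(\lambda+\epsilon)t'\}\le S(t)-\lambda t.
\]
Hence $\Phi_P(t)\le S(t)+\epsilon t$ for every $\epsilon>0$, which proves~\eqref{eq:exact}.

\section{Proof of the Expansions in Theorem~\ref{thm:alphabet}}\label{app:asym}

Let $L=\ln n$, $\alpha=1+s/L$ and $\kappa(s)=\int_0^1e^{sv}dv$. We show that, uniformly for $s$ in a bounded set,
\begin{equation}
c_n(\alpha)=\ln L+\ln\kappa(s)-\gamma+o(1). \label{eq:window}
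\end{equation}
We have $c_n(\alpha)=\E\ln A-\alpha\gamma$, where $A=n^{-1}\sum_yV_y^{-\alpha}$ and the $V_y$ are i.i.d.\ $\mathrm{Exp}(1)$. Write $A=A'+A''$, where $A'$ collects the terms with $V_y>1/n$. Since $n^{\alpha-1}=e^s$,
\begin{align*}
\E A'&=\int_{1/n}^\infty v^{-\alpha}e^{-v}dv=\int_{1/n}^1v^{-\alpha}dv+O(1)=\kappa(s)L+O(1),\\
\mathrm{Var}\,A'&\le\frac1n\int_{1/n}^\infty v^{-2\alpha}dv=O(1),\\
\E\sqrt{A''}&\le\sqrt n\int_0^{1/n}v^{-\alpha/2}dv=O(1).
\end{align*}
By Jensen's inequality,
\[
\E\ln A\le2\ln\E\sqrt A\le2\ln\big(\sqrt{\E A'}+O(1)\big)=\ln(\kappa(s)L)+o(1).
\]
By Chebyshev's inequality, $A\ge\kappa(s)L-L^{3/4}$ outside an event of probability $O(L^{-3/2})$. On that event we use $\ln A\ge-\alpha n^{-1}\sum_y\ln V_y$. This lower bound has bounded second moment, so by the Cauchy--Schwarz inequality the event contributes at least $-o(1)$. Hence $\E\ln A\ge\ln(\kappa(s)L)-o(1)$, which proves~\eqref{eq:window}. The case $s=0$ is the expansion of $c_n(1)$.

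Now let $t=\theta L$, and reparametrize by $1/\alpha=\lambda=1-s/L$ with $s<L$. The function $\lambda t+\lambda c_n(1/\lambda)$ is convex in $s$, because $\lambda c_n(1/\lambda)$ is the perspective of a convex function. By~\eqref{eq:window}, uniformly for bounded $s$,
\[
\lambda t+\lambda c_n(1/\lambda)-t-\ln L+\gamma\ \longrightarrow\ \ln\kappa(s)-s\theta .
\]
The limit is strictly convex and tends to infinity as $|s|\to\infty$. By convexity, for large $n$ the minimum of the left side lies within distance one of the minimizer of the limit. The minima therefore converge to $J(\theta)$.

\section{Proof of Proposition~\ref{prop:input}}\label{app:input}

Put $\epsilon=1/\ln M$.

\emph{Upper bound.} We use the representation in Appendix~\ref{app:main} and code the index through its arrival time, as in~\cite{Li26,FHAL}. For a positive probability density $\phi$ on $(0,\infty)$, we have $\E\sum_i\phi(T_i)=1$. Jensen's inequality then gives $H(K|Z)\le-\E\ln\phi(T_K)$.

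Here $T_K=RV$, where $R=r(X,Y)$ and $V\sim\mathrm{Exp}(1)$ is independent of $R$. Since $R\le1/p_X(X)$ and $\E[1/R]\le1$,
\[
\E\ln T_K=I(X;Y)-\gamma,\qquad\E T_K\le M,\qquad\E T_K^{-1/2}\le\sqrt\pi .
\]
Take $\phi(v)=(Bv)^{-1}\exp(-\epsilon v/M-\epsilon v^{-1/2})$, where $B$ is the normalizing constant. Splitting the integral at $\epsilon^2$ and $M/\epsilon$ shows that $B\le\ln M+3\ln(1/\epsilon)+O(1)$. Therefore
\[
\Psi(X\to Y)\le\ln B-\gamma+\epsilon(1+\sqrt\pi)\le\ln\ln M-\gamma+o(1).
\]

\emph{Lower bound.} Let $n=\lfloor M/\ln M\rfloor$, and draw an $M\times n$ array $(g_{iy})$ of i.i.d.\ Gumbel variables. For a fixed array, let $X$ be uniform on $[M]$ and $p_{Y|X}(y|i)\propto e^{g_{iy}}$. Define
\[
\delta=\sup_q\frac1M\sum_{i=1}^M\max_y\big(\ln q(y)+g_{iy}\big),
\]
where $q$ ranges over pmfs on $[n]$. The argument of Lemma~\ref{lem:gumbel} gives $H^*(X\to Y)\ge\E g_{XY}-\delta$. Also,
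\[
I(X;Y)\le\ln n-H(Y|X)=\E g_{XY}-\frac1M\sum_i\ln\Big(\frac1n\sum_ye^{g_{iy}}\Big).
\]
Averaging over the array shows that some array has $\Psi(X\to Y)\ge c_n(1)-\E\delta$.

To bound $\E\delta$, round each $\ln\max\{q(y),\epsilon/n\}$ up to a multiple $u_y$ of $\epsilon$. Then $u_y\ge\ln q(y)$ and $\ln\sum_ye^{u_y}\le2\epsilon$. The number $\nu$ of vectors $u$ obtained in this way satisfies
\[
\ln\nu\le n\ln\big(1+\epsilon^{-1}\ln(n/\epsilon)\big)=o(M).
\]
For each such $u$, the $M$ variables $\max_y(u_y+g_{iy})-\ln\sum_ye^{u_y}$ are i.i.d.\ Gumbel. Bounding the exponential of a maximum by the sum of the exponentials gives, for $0<s<1$,
\[
\E\delta\le2\epsilon+\frac{\ln\nu}{sM}+\frac{\Lambda(s)}s .
\]
Letting $M\to\infty$ and then $s\to0$ shows that $\limsup\E\delta\le0$. Since $c_n(1)=\ln\ln M-\gamma+o(1)$ by Theorem~\ref{thm:alphabet}, the lower bound follows.

\begin{thebibliography}{16}

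\bibitem{EK} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.

\bibitem{LE} C.~T. Li and A.~El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6967--6978, 2018, arXiv:1701.02827.

\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp.~438--449, 2010.

\bibitem{BG} M.~Braverman and A.~Garg, ``Public vs private coin in bounded-round information,'' in \emph{Proc. ICALP}, 2014, pp.~502--513.

\bibitem{LA} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, pp.~2624--2651, 2021.

\bibitem{Li25} C.~T. Li, ``Discrete layered entropy, conditional compression and a tighter strong functional representation lemma,'' arXiv:2501.13736, 2025.

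\bibitem{Li26} C.~T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.

\bibitem{HALF} S.~Hill, F.~Alajaji, T.~Linder, and G.~Flamich, ``Rejection sampling is optimal for relative entropy coding,'' arXiv:2604.23076, 2026.

\bibitem{FHAL} G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.

\bibitem{CST} S.~E. Coban, Y.~Y. Shkel, and E.~Telatar, ``Structure and complexity of perfect functional representations,'' arXiv:2611.25094, 2026.

\bibitem{GS} A.~Galichon and B.~Salani\'e, ``Cupid's invisible hand: Social surplus and identification in matching models,'' \emph{Rev. Econ. Stud.}, vol.~89, no.~5, 2022.

\bibitem{MHJ} S.~Maji, T.~Hazan, and T.~Jaakkola, ``Active boundary annotation using random MAP perturbations,'' in \emph{Proc. AISTATS}, 2014.

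\bibitem{McF} D.~McFadden, ``Modelling the choice of residential location,'' in \emph{Spatial Interaction Theory and Planning Models}. North-Holland, 1978.

\bibitem{Car} N.~S. Cardell, ``Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity,'' \emph{Econometric Theory}, vol.~13, no.~2, 1997.

\bibitem{RZ} D.~Russo and J.~Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.

\bibitem{ZOS} A.~Zamani, T.~J. Oechtering, and M.~Skoglund, ``On the privacy-utility trade-off with and without direct access to the private data,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~3, pp.~2177--2200, 2024.

\end{thebibliography}

\end{document}
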